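\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BM}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}
\title{Exact Attenuation in Causal Forests with Redundant Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When one covariate is coded in many equivalent columns, a causal forest shrinks the treatment effect components of the others. Niu (2026) derives the amount of shrinkage for two binary components under an assumed law of large numbers for tree depth. I prove that law for cross-fitted scores and show that its constant depends only on the split-balance parameter. I also obtain the forest limit for additive effects in any fixed number of covariates, along every sequence of multiplicities. The limit is a Poisson mixture of population trees. It gives a sharp threshold for policy regret and shows that redundant columns can create interactions that the true effect does not have. The proof rests on an ergodic theorem for greedy splitting of a Brownian path.
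\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Consider an analyst who uses a causal forest to decide which job seekers should be offered training. Her data file contains prior earnings in levels, in logs, and in many other monotone codings, while schooling appears once. Most candidate sets then offer only earnings. The estimated role of schooling is pulled toward zero, and the forest may select job seekers by the wrong covariate. The size of this distortion depends on how many searches a tree performs before it reaches a leaf.

\citet{niu2026} formalizes this mechanism for two independent covariates with binary conditional average treatment effect (CATE) components. Let \(H_n\) be the log ratio of subsample size to minimum leaf size, let \(\omega_n\) be the probability that a given column is offered, and put \(\mathcal I_n=H_n\omega_n\). Theorem 1 of that paper shows that the covariate with a single column is omitted when \(\mathcal I_n\to0\) and recovered when \(\mathcal I_n\to\infty\). Between these extremes its conclusion is conditional. It assumes that path depth divided by \(H_n\) converges to an unspecified constant \(d_h(a)\), which may depend on the representation \(h\) and the coefficients \(a\). All three cases also assume that trees do not stop early.

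The main result here determines the limit without either assumption. With cross-fitted scores, the depth law holds in the binary design, and \(d_h(a)\) equals a constant \(d_\beta\) that depends only on the split-balance parameter \(\beta\). The representation, the coefficients, and the noise distribution have no effect on it. The surviving share of the component is \(1-e^{-d_\beta\mathcal I_n}+o_p(1)\), uniformly in the coefficients. Policy regret therefore jumps at a single value of \(\mathcal I_n\). Cross-fitting is needed only between the two extremes, and there it cannot simply be dropped, since the depth law fails for some uniformly consistent in-sample fits.

The theorem also covers any fixed number of covariates and a broad class of additive components. Each rarely offered component is replaced by its population tree approximation, averaged over a Poisson number of levels. The Poisson mean depends on the local shape of the effect in the repeated covariate. Where that effect has a slope, trees split near midpoints until cells reach the cube-root scale. Where it is flat, noise chooses the splits and paths are strictly longer. An additive CATE can thus have a nonadditive forest limit.

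The obstacle to a depth law is that a tree reuses its splitting sample. The noise in a cell is conditioned by the maximization at every ancestor, so split fractions cannot be treated as independent draws. I show that greedy trees grown on the same Brownian path eventually coincide around almost every point, uniformly over their roots. This removes the dependence on ancestors and allows an ergodic argument across scales.

The forests are honest in the sense of \citet{wager2018} and \citet{athey2019}, and the effect of redundant predictors on candidate sampling is discussed by \citet{louppe2014}. \citet{scornet2015}, \citet{chi2022}, and \citet{klusowski2024} prove consistency or error bounds for sample-grown forests. \citet{mei2026} and \citet{soonaye2026} describe split counts under feature subsampling in population forests of prescribed depth. Here the depth is produced by the data, and the object of interest is the exact bias when consistency fails.

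\citet{devroye1998} shows that typical depth in a random split tree is asymptotic to log size divided by the mean split entropy. His split fractions are independent across nodes. \citet{ishwaran2015} and \citet{cattaneo2022} study the tendency of unconstrained noise-driven splits to fall near cell edges. I am not aware of a published depth law for balanced greedy splits on a reused sample.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the forest limit and the policy threshold, Section~\ref{sec:depth} gives the depth results behind them, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Model Setup}\label{sec:model}

The design and the forest follow \citet{niu2026}, with more covariates and more general components. Fix \(p\ge2\), let \(X\sim P_X=\operatorname{Unif}([0,1]^p)\), and fix bounded measurable functions \(\psi_1,\ldots,\psi_p\) on \([0,1]\). For constants \(0<\underline a<\overline a\), the CATE is
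\[
\tau_a(x)=\sum_{j=1}^p a_j\psi_j(x_j),\qquad a\in[\underline a,\overline a]^p.
\]
The \emph{binary design} has \(p=2\) and \(\psi_1(z)=\psi_2(z)=2\one\{z\ge1/2\}-1\). As a function on the cube, \(\psi_j\) means \(\psi_j(x_j)\).

The data are \(n\) independent copies of \((Y,W,X)\), where \(W\) is a binary treatment and
\[
Y=m_0(X)+W\tau_a(X)+U,\qquad \Prb(W=1\mid X)=\tfrac12,\qquad \E(U\mid X,W)=0.
\]
Neither \(m_0\) nor the law of \((X,W,U)\) varies with \(a\) or \(n\). Put \(m_a=m_0+\tau_a/2\), and let \(\widehat m_i\) be a fitted value for \(m_a(X_i)\). The oracle and fitted scores are
\begin{equation}\label{eq:scores}
\begin{aligned}
\Gamma_i&=4(W_i-\tfrac12)\{Y_i-m_a(X_i)\}=\tau_a(X_i)+4(W_i-\tfrac12)U_i,\\
\widehat\Gamma_i&=4(W_i-\tfrac12)(Y_i-\widehat m_i).
\end{aligned}
\end{equation}
The oracle score has conditional variance \(\sigma^2(x)=4\E(U^2\mid X=x)\). Scores are \emph{cross-fitted} if the observations are divided into a bounded number of folds, independently of their values, and the fitted values in each fold come from evaluating at \(X_i\) a function estimated without that fold. Oracle scores are a special case.

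Representation \(h\in\{1,\ldots,p\}\) supplies \(c_n\ge1\) strictly monotone transformations of \(X_h\). Every other covariate has one column and is called a singleton. There are \(M_n=c_n+p-1\) columns in all.

A tree takes a random subsample of size \(s_n\) and divides it at random into splitting and estimation samples, each holding at least a fixed share \(\eta>0\). Let \(n_C\) be the number of splitting observations in cell \(C\), and fix \(\beta\in(0,1/2)\). A split of \(C\) is admissible if both children receive at least \(\max\{k_n,\beta n_C\}\) of them. Its gain is the product of the two sample shares times the squared difference between the children's mean fitted scores. A threshold may lie anywhere between the two adjacent observations.

Every node uses fresh randomness to draw a count \(Q_n\in\{1,\ldots,M_n\}\) from a common law and then a uniform set of \(Q_n\) columns. It makes the best admissible split on those columns, or becomes a leaf if none has positive gain. A leaf predicts the mean fitted score of its estimation observations, or zero if it has none. The forest \(\widehat T_{h,n}\) averages \(B_n\) trees. Define
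\[
H_n=\log(s_n/k_n),\qquad \omega_n=\E Q_n/M_n,\qquad \mathcal I_n=H_n\omega_n.
\]

\begin{assumption}\label{ass:forest}
The following hold uniformly over \(a\).
\begin{enumerate}
\item[(i)] \textnormal{Regularity and rates.} The function \(m_0\) and the disturbance \(U\) are bounded, \(\sigma^2>0\) almost everywhere, and \(\epsilon_n=\max_i|\widehat m_i-m_a(X_i)|=o_p(1)\). Also \(k_n/s_n\to0\), \((\log s_n)/k_n\to0\), and \(B_n\to\infty\).
\item[(ii)] \textnormal{Randomization.} Given the data and fitted values, the trees are identically distributed and can be divided into independent groups of bounded size. If \(p\ge3\), then \(\E Q_n^2=O\{(\E Q_n)^2\}\).
\end{enumerate}
\end{assumption}

The last condition holds for deterministic counts and for the capped Poisson counts of the \texttt{grf} package. For \(p=2\), Assumption~\ref{ass:forest} is weaker than parts (i) and (ii) of Niu's Assumption 1, and it omits part (iii) on continued splitting.

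The limit is expressed through one-dimensional population trees. Write \(|\cdot|\) for length or volume. The \emph{window} of \(I=[b_0,b_1]\) is \([b_0+\beta|I|,\,b_1-\beta|I|]\). If \(t\) divides \(I\) into \(I_L\) and \(I_R\), put
\[
q_j(I,t)=\frac{|I_L||I_R|}{|I|^2}
\left(\frac1{|I_L|}\int_{I_L}\psi_j-\frac1{|I_R|}\int_{I_R}\psi_j\right)^2.
\]
The population tree of \(\psi_j\) starts from \([0,1]\). A cell on which \(\psi_j\) is almost everywhere constant is terminal. Any other cell is split at the maximizer of \(q_j(I,\cdot)\) over its window. Let \(\psi_j^{[r]}\) be the function obtained by averaging \(\psi_j\) over the cells present after \(r\) levels.

\begin{assumption}\label{ass:components}
The components satisfy two conditions.
\begin{enumerate}
\item[(i)] \textnormal{No population ties.} The maximizer is unique at every nonterminal cell of each population tree.
\item[(ii)] \textnormal{Local shape.} Almost every \(z\in[0,1]\) is either \emph{flat}, meaning that \(\psi_h\) is constant near \(z\), or \emph{sloped}, meaning that \(\psi_h'(z)\) exists and is nonzero.
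\end{enumerate}
\end{assumption}

Constants, linear functions, and single steps at any location satisfy both conditions. In particular, irrelevant covariates are allowed. Part (ii) holds for every piecewise analytic function.

\section{Forest Limits and Policy Thresholds}\label{sec:results}

The forest limit depends on the expected number of times that a singleton is offered along a path. Let \(\Ent(u)=-u\log u-(1-u)\log(1-u)\). Proposition~\ref{prop:brownian} below defines a constant \(d_\beta\), depending only on \(\beta\), with
\begin{equation}\label{eq:bounds}
\frac1{\log2}<d_\beta\le\frac1{\Ent(\beta)}.
\end{equation}
Set \(H^{\rm sig}_{h,n}(z)=\min\{H_n,\frac13\log s_n\}\) at sloped points and \(H^{\rm sig}_{h,n}(z)=0\) elsewhere. Define
\begin{equation}\label{eq:depth}
D_{h,n}(z)=\frac{H^{\rm sig}_{h,n}(z)}{\log2}+d_\beta\{H_n-H^{\rm sig}_{h,n}(z)\},
\qquad \lambda_{h,n}(z)=\omega_nD_{h,n}(z),
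\end{equation}
and
\begin{equation}\label{eq:target}
T^*_{h,n}(x)=a_h\psi_h(x_h)+\sum_{j\ne h}a_j\sum_{r=0}^\infty
e^{-\lambda_{h,n}(x_h)}\frac{\lambda_{h,n}(x_h)^r}{r!}\,\psi_j^{[r]}(x_j).
\end{equation}

\begin{theorem}[Forest limit at every multiplicity]\label{thm:main}
Suppose Assumptions~\ref{ass:forest} and~\ref{ass:components} hold and the scores are cross-fitted. For every sequence \(c_n\),
\begin{equation}\label{eq:main}
\|\widehat T_{h,n}-T^*_{h,n}\|_{L^1(P_X)}\longrightarrow_p0
\qquad\text{uniformly over }a\in[\underline a,\overline a]^p.
\end{equation}
Cross-fitting is not required if \(\mathcal I_n\to0\) or \(\mathcal I_n\to\infty\). In these cases \(T^*_{h,n}\) may be replaced by \(\E\{\tau_a(X)\mid X_h=x_h\}\) and by \(\tau_a\), respectively.
\end{theorem}

The detail \(\psi_j^{[r]}-\psi_j^{[r-1]}\) receives weight \(\Prb\{\operatorname{Poisson}(\lambda_{h,n}(x_h))\ge r\}\). Finer details are shrunk more, so attenuation changes the shape of a component as well as its size.

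The weights can also vary with \(x_h\). Take \(p=2\), \(h=1\), \(\psi_1(z)=z\one\{z\ge1/2\}\), and the binary \(\psi_2\). The population tree of \(\psi_1\) splits first at \(1/2\), after which the function is constant or linear on each cell. If \(k_n\ge s_n^{2/3}\) and \(\mathcal I_n\to\kappa\in(0,\infty)\), the limiting weight on \(a_2\psi_2\) is \(1-e^{-\kappa d_\beta}\) for \(x_1<1/2\) and \(1-e^{-\kappa/\log2}\) for \(x_1>1/2\). These differ by \eqref{eq:bounds}, so the forest reports an interaction although the CATE has none.

In the binary design with \(\omega_n<1\), Niu's failure tree conditions the action at each node on not splitting the singleton. Let \(J^{\rm fail}_{h,n}(X)\) count its candidate draws at nodes with \(n_C\ge2k_n\) on the path to an independent \(X\sim P_X\). The next result verifies the condition that Niu imposes on this count.

\begin{corollary}[Universal attenuation]\label{cor:binary}
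In the binary design, suppose Assumption~\ref{ass:forest} holds and the scores are cross-fitted. For \(h=1,2\), uniformly over \(a\),
\[
\bigl\|\widehat T_{h,n}-a_h\psi_h-(1-e^{-d_\beta\mathcal I_n})a_{3-h}\psi_{3-h}\bigr\|_{L^1(P_X)}\longrightarrow_p0.
\]
If \(\omega_n<1\), then also \(J^{\rm fail}_{h,n}(X)/H_n\to_pd_\beta\).
\end{corollary}

Let \(\widehat\pi_{h,n}=\one\{\widehat T_{h,n}>0\}\) be the fitted treatment rule. The regret of a rule \(\pi\) is \(\Reg_a(\pi)=\int\tau_a\,(\one\{\tau_a>0\}-\pi)\,dP_X\). In \texttt{grf}, \(Q_n\) is a Poisson variable with mean \texttt{mtry}, clipped to \([1,M_n]\). The default is \(\texttt{mtry}=\min\{\lceil\sqrt{M_n}\rceil+20,M_n\}\).

\begin{corollary}[Sharp regret threshold]\label{cor:policy}
Under the conditions of Corollary~\ref{cor:binary}, fix \(a_1<a_2\) and put
\[
\kappa^*=\frac1{d_\beta}\log\frac{a_2}{a_2-a_1}.
\]
Then \(\Reg_a(\widehat\pi_{2,n})\to_p0\), and
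\[
\Reg_a(\widehat\pi_{1,n})\longrightarrow_p
\begin{cases}
(a_2-a_1)/2,&\limsup\mathcal I_n<\kappa^*,\\
0,&\liminf\mathcal I_n>\kappa^*.
\end{cases}
\]
With \texttt{grf} counts, the first case holds if \(\liminf c_n/c_n^*>1\) and the second if \(\limsup c_n/c_n^*<1\). Here \(c_n^*=(\xi+e^{-\xi})H_n/\kappa^*\) for fixed \(\texttt{mtry}=\xi\), and \(c_n^*=(H_n/\kappa^*)^2\) for the default.
\end{corollary}

The full policy loss thus occurs well before the stronger component disappears. The orders \(H_n\) and \(H_n^2\) are due to \citet{niu2026}, and the corollary supplies their leading constants.

\section{Depth of Greedy Paths}\label{sec:depth}

In a small cell without signal, the cumulative scores resemble a Brownian path. This motivates a splitting rule for continuous functions \(f\). For \(I=[b_0,b_1]\), let \(\ell_I\) be the affine function that agrees with \(f\) at both endpoints, and put
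\[
w_I(t)=\sqrt{(t-b_0)(b_1-t)},\qquad
\Delta_f(I,t)=\frac{|f(t)-\ell_I(t)|}{w_I(t)}.
\]
An \emph{\(f\)-cut} of \(I\) is any maximizer of \(\Delta_f(I,\cdot)\) over the window. An \emph{\(f\)-tree} is an infinite binary tree of intervals in which every node is divided at an \(f\)-cut. Write \(I_0\) for its root and \(I_m(u)\) for its depth-\(m\) node containing \(u\).

\begin{proposition}[Brownian depth law]\label{prop:brownian}
For every \(\beta\in(0,1/2)\) there is a constant \(d_\beta\) satisfying \eqref{eq:bounds} with the following property. Define
\[
\Phi_m(f)=\sup\frac1{|I_0|}\int_{I_0}
\left|\frac1m\log\frac{|I_0|}{|I_m(u)|}-\frac1{d_\beta}\right|du,
\]
where the supremum is over all \(f\)-trees with \(I_0\subset[0,1]\) and \(|I_0|\ge1/4\). If \(\BM\) is a Brownian motion, then \(\E\Phi_m(\BM)\to0\).
\end{proposition}

The supremum allows both the root and the tie-breaking to depend on the path. This is what makes the result applicable to cells selected from the same data.

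Call a sample-grown tree \emph{greedy} if each split is a best admissible split on its own covariate, and if it stops only where some covariate has no admissible split with positive gain. Ordinary trees and failure trees are greedy. Let \(J_n\) be the depth of the leaf containing a point \(X\sim P_X\) drawn independently of the data and the tree.

\begin{proposition}[Sample depth law]\label{prop:depth}
Suppose Assumptions~\ref{ass:forest}(i) and~\ref{ass:components}(ii) hold and the scores are cross-fitted. Consider greedy trees whose path to \(X\) has \(O_p(1)\) splits on covariates other than \(h\). Then
\[
\frac{J_n-D_{h,n}(X_h)}{H_n}\longrightarrow_p0.
\]
The convergence is uniform over \(a\) if the \(O_p(1)\) bound is.
\end{proposition}

The two terms in \eqref{eq:depth} correspond to two phases. Near a sloped point, the signal varies by order \(r\) across a cell of width \(r\), while its sample mean has noise of order \((s_nr)^{-1/2}\). Cells are halved while \(r\gg s_n^{-1/3}\) and shrink at the slower Brownian rate afterward.

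\begin{proposition}[In-sample fits]\label{prop:insample}
In the binary design, fix \(a\), suppose Assumption~\ref{ass:forest} holds for the oracle scores, and let \(\mathcal I_n\to\kappa\in(0,\infty)\). There are data-dependent functions \(\widehat m_n\) with \(\|\widehat m_n-m_a\|_\infty\to0\) such that, with \(\widehat m_i=\widehat m_n(X_i)\), neither \(J^{\rm fail}_{1,n}(X)/H_n\) nor \(\widehat T_{1,n}\) converges in probability.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

With cross-fitted scores, the attenuation caused by redundant columns is determined by the offer probability, the tuning parameters, and the shape of the CATE. The noise distribution does not enter the limit, even when noise chooses nearly all the splits. The constant \(d_\beta\) is characterized and bounded here but not evaluated in closed form, and no convergence rate is given. Dependent covariates, nonadditive effects, and several heavily repeated covariates remain outside the analysis.

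\clearpage
\appendix

\section{Proofs}\label{app:proofs}

Take \(h=1\), write \(X=(Z,V)\) with \(Z=X_1\), and drop \(h\) from the notation when convenient. For uniformity it suffices to work along convergent sequences of coefficient vectors. The index sets of a tree's two samples are independent of the data and are treated as fixed. The faces of a cell hold at most \(2p\) observations, so I do not distinguish open and closed cells. The constant \(K\) may change from line to line.

The concentration part of the first lemma parallels the argument of \citet{niu2026}. Its last part replaces the assumption of continued splitting.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:forest}(i), there are \(\delta_n\to0\) and training-sample events \(\Omega_n\) with \(\Prb(\Omega_n)\to1\) on which the following hold for all rectangles \(C=\prod_jI_j\) with \(n_C\ge k_n\).
\begin{enumerate}
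\item[(a)] An admissible split on covariate \(j\) at \(t\) has gain within \(\delta_n\) of \(a_j^2q_j(I_j,t)\) and gives each child a volume share of at least \(\beta-\delta_n\). If \(n_C\ge k_n/\beta\), every split with both volume shares at least \(\beta+\delta_n\) is admissible.
\item[(b)] The estimation-sample mean of \(\widehat\Gamma_i\) in \(C\) is within \(\delta_n\) of the mean of \(\tau_a\) on \(C\).
\end{enumerate}
For greedy trees, with probability tending to one, the leaf \(C\) containing \(X\) has \(n_C<k_n/\beta\). On this event and \(\Omega_n\), \(\log(1/|C|)=H_n+O(1)\) and \(H_n/K\le J_n\le KH_n\).
\end{lemma}

\begin{proof}
Apply Bernstein's inequality to the \(O(s_n^{2p})\) rectangles with corners on a grid of mesh \(1/s_n\), and bracket any other rectangle between two of these. With probability tending to one, for each of the two samples \(\mathcal S\), each \(e\in\{0,1,2\}\), and every rectangle \(C\),
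\begin{equation}\label{eq:concentration}
\Bigl|\sum_{i\in\mathcal S}\Gamma_i^e\one\{X_i\in C\}
-\E\sum_{i\in\mathcal S}\Gamma_i^e\one\{X_i\in C\}\Bigr|
\le K\bigl(\sqrt{s_n|C|\log s_n}+\log s_n\bigr).
\end{equation}
Recall that \(\log s_n=o(k_n)\) and \(|\widehat\Gamma_i-\Gamma_i|\le2\epsilon_n\). Hence, uniformly over rectangles with \(n_C/k_n\) bounded away from zero, both sample counts are \(1+o(1)\) times their expectations. The first two sample moments of \(\widehat\Gamma_i\) in these rectangles are uniformly within \(o_p(1)\) of the conditional moments of \(\Gamma_i\). Additivity and independence make the population gain equal to \(a_j^2q_j(I_j,t)\). This proves (a) and (b) when \(\delta_n\to0\) slowly enough.

Suppose a leaf \(C\) has \(n_C\ge k_n/\beta\). Along some covariate, the partial sums of its centered fitted scores vanish at every rank between \(\beta n_C\) and \((1-\beta)n_C\). At least \((1-2\beta)n_C-2\) consecutive fitted scores are then equal. They are the scores in a rectangle \(C'\subset C\) with \(|C'|\ge(1-2\beta)|C|/2\). Their sample variance is zero, so the mean of \(\sigma^2\) on \(C'\) is at most \(\delta_n\), after enlarging \(\delta_n\) if needed. Thus \(\sigma^2\le2\delta_n\) on at least half of \(C'\). Leaves are disjoint, so all such leaves have total volume at most
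\[
\frac{4}{1-2\beta}P_X\{\sigma^2\le2\delta_n\}\longrightarrow0.
\]
The remaining claims follow from the count approximation and split balance.
\end{proof}

The next three proofs use Propositions~\ref{prop:brownian} and~\ref{prop:depth}, whose proofs do not depend on them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pass to a subsequence along which \(\mathcal I_n\to\kappa\in[0,\infty]\), and consider the path to \(X\) in one tree. Extend its sequence of candidate sets beyond the leaf by fresh draws. The resulting sets are i.i.d.\ and independent of the data, the fitted values, and \(X\).

As in \citet{scornet2015}, I first compare sample cuts with population cuts. Suppose a node has \(n_C\ge k_n/\beta\), and its \(j\)th side has endpoints within \(o_p(1)\) of a nonterminal cell \(I\) of the population tree of \(\psi_j\). Lemma~\ref{lem:basic}(a), continuity of \(q_j\), and Assumption~\ref{ass:components}(i) show that the best threshold on \(j\) is within \(o_p(1)\) of the population threshold. Its gain is within \(o_p(1)\) of \(a_j^2\max_tq_j(I,t)\), which is positive because the maximizer is unique. With probability tending to one, \(X_j\) is on the same side of both thresholds. By induction, any fixed number of successive splits on \(j\) at such nodes track the population path of \(X_j\) until that path ends. Splits on other covariates do not affect this argument.

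\step{The case \(\kappa<\infty\).}
Let \(N_j\) count the offers of singleton \(j\) in the first \(\lceil D_n(Z)\rceil\) candidate sets. I claim that the tree prediction satisfies
\begin{equation}\label{eq:tree}
\widehat T^{\rm tree}_n(X)=a_1\psi_1(Z)+\sum_{j\ge2}a_j\psi_j^{[N_j]}(X_j)+o_p(1).
\end{equation}
There are \(O_p(1)\) singleton offers in the first \(KH_n\) sets. The first side of the leaf therefore has length \(o_p(1)\). Its mean of \(\psi_1\) is \(\psi_1(Z)+o_p(1)\) by Lebesgue's differentiation theorem. If \(\kappa=0\), there are no singleton offers with probability tending to one, and Lemma~\ref{lem:basic}(b) gives \eqref{eq:tree}.

If \(\kappa>0\), Proposition~\ref{prop:depth} gives \(\varepsilon_n\to0\) with \(\varepsilon_nH_n\to\infty\) such that \(|J_n-D_n(Z)|\le\varepsilon_nH_n\) with probability tending to one. The probability of a singleton offer at a depth within \(2\varepsilon_nH_n\) of zero or of \(D_n(Z)\) is \(O(\varepsilon_n)\). The probability that some node on the path offers two singletons is \(O(H_n\omega_n^2)+o(1)=o(1)\), by Assumption~\ref{ass:forest}(ii).

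Outside these events, singleton \(j\) is offered exactly \(N_j\) times on the path. Each offer occurs at a node with \(n_C\ge k_n/\beta\) whose first side has length \(o(1)\). Its only possible competitor is covariate 1, whose gain there is \(o_p(1)\) by Lebesgue's theorem. So \(j\) wins every offer until its population path reaches a terminal cell. If that happens, only \(O_p(1)\) further splits on \(j\) occur. The final side then has length bounded away from zero in probability and lies in the terminal cell up to length \(o_p(1)\). In either case the leaf mean of \(\psi_j\) is \(\psi_j^{[N_j]}(X_j)+o_p(1)\), which proves \eqref{eq:tree}.

Given the data and \(X\), the count \(N_j\) is binomial. Its law is within \(O(H_n\omega_n^2+\omega_n)=o(1)\) of \(\operatorname{Poisson}(\lambda_n(Z))\) in total variation. Predictions are bounded on \(\{\epsilon_n\le1\}\). Averaging \eqref{eq:tree} over the tree randomization \(\Theta\) therefore gives
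\begin{equation}\label{eq:mean-tree}
\|\E_\Theta\widehat T^{\rm tree}_n-T_n^*\|_{L^1(P_X)}\longrightarrow_p0.
\end{equation}
If \(\kappa=0\), the Poisson weights concentrate on \(r=0\), which gives the stated conditional mean.

\step{The case \(\kappa=\infty\).}
Choose \(t_n=\lfloor H_n/K\rfloor\) so that all nodes of depth at most \(t_n\) have \(n_C\ge k_n/\beta\). Then \(J_n>t_n\) with probability tending to one. Fix any \(j\) and \(r\), and let \(r'\le r\) be the number of splits on the population path of \(X_j\) in its first \(r\) levels.

With probability tending to one, until \(r'\) splits on \(j\) have been made, each node before depth \(t_n\) that offers \(j\) is split with population gain above a positive constant. The population gains of all splits in a tree, weighted by cell volume, sum to at most \(\operatorname{Var}\tau_a(X)\). Hence the path has only \(O_p(1)\) such nodes. The number of offers of \(j\) before depth \(t_n\) diverges in probability, since each draw offers it with probability at least \(\omega_n\). All \(r'\) splits are therefore made with probability tending to one.

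It follows that, for some \(\delta_n'\to0\) and with probability tending to one, \(X\) lies in a node on which \(\psi_j^{[r]}\) is constant outside a volume share \(\delta_n'\). The maximal nodes with this property are disjoint. On their union, averaging over leaves changes \(\psi_j^{[r]}\) by at most \(K\delta_n'\) in \(L^1\). Averaging is an \(L^1\) contraction, so the leaf means of \(\psi_j\) are within \(2\|\psi_j-\psi_j^{[r]}\|_{L^1}+o_p(1)\) of \(\psi_j\) in \(L^1\). Nonterminal population cells shrink geometrically, so \(\psi_j^{[r]}\to\psi_j\) in \(L^1\). Thus \(\|\widehat T_n^{\rm tree}-\tau_a\|_{L^1}\to_p0\). Since \(\lambda_n\ge\mathcal I_n/\log2\), also \(\|T_n^*-\tau_a\|_{L^1}\to0\), and \eqref{eq:mean-tree} follows.

In all cases, Assumption~\ref{ass:forest}(ii) and boundedness give \(\|\widehat T_n-\E_\Theta\widehat T_n^{\rm tree}\|_{L^1}=O_p(B_n^{-1/2})\). This proves \eqref{eq:main}. Cross-fitting entered only through Proposition~\ref{prop:depth}, when \(0<\kappa<\infty\).
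\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Here \(q_j([0,1],t)=\min\{t/(1-t),(1-t)/t\}\), with unique maximizer \(1/2\), and both children are terminal. So \(\psi_j^{[0]}=0\) and \(\psi_j^{[r]}=\psi_j\) for \(r\ge1\). Every \(z\ne1/2\) is flat, which gives \(D_{h,n}=d_\beta H_n\). The first claim is now Theorem~\ref{thm:main}. A failure tree is greedy and has no singleton splits, and \(J^{\rm fail}_{h,n}(X)\) differs from its path depth by at most one. Proposition~\ref{prop:depth} gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
Put \(\alpha_n=1-e^{-d_\beta\mathcal I_n}\). The function \(a_2\psi_2+\alpha_na_1\psi_1\) has the sign of \(\psi_2\), which is the sign of \(\tau_a\), and magnitude at least \(a_2-a_1\). The function \(a_1\psi_1+\alpha_na_2\psi_2\) has magnitude at least \(|a_1-\alpha_na_2|\). It has the sign of \(\psi_1\) if \(\mathcal I_n<\kappa^*\) and that of \(\psi_2\) if \(\mathcal I_n>\kappa^*\). In the stated cases, Corollary~\ref{cor:binary} and Markov's inequality transfer these signs to the forests outside a set of mass \(o_p(1)\). Following \(\psi_1\) loses \(a_2-a_1\) on half the population.

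As \(M_n\to\infty\), \(\omega_n\sim(\xi+e^{-\xi})/M_n\) for fixed \texttt{mtry} and \(\omega_n\sim M_n^{-1/2}\) for the default \citep[Corollary 2]{niu2026}. Along subsequences with bounded \(M_n\), \(\mathcal I_n\to\infty\). Substitution gives \(c_n^*\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:brownian}]
The plan is to find a pattern in the path that forces different trees to merge, and then to show that it recurs across scales. Coalescence under shared randomness is a standard way to remove an initial condition, as in \citet{propp1996}.

In this proof \(K\) depends only on \(\beta\). Cuts are unchanged by adding an affine function to \(f\) or multiplying \(f\) by a nonzero constant, and they commute with affine changes of the argument. Piecewise affine functions are continuous and have finitely many knots on bounded sets. Suprema over trees are suprema of Borel functions over Borel sets, hence universally measurable. Four facts are used.

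\begin{enumerate}
\item[(F1)] Suppose \(f_n\to f\) uniformly and the roots of a sequence of \(f_n\)-trees converge to a nondegenerate interval. Then a subsequence converges node by node to an \(f\)-tree. This follows from continuity of \(\Delta\) on windows and a diagonal argument.

\item[(F2)] Set \(\Delta_f(I,\cdot)=0\) at the endpoints of \(I\). If \(f\) is affine on \([t',t'']\subset I\), then on \((t',t'')\) the criterion is strictly below the larger of its values at \(t'\) and \(t''\), unless it vanishes on \([t',t'']\). Indeed, its numerator is convex there and \(w_I\) is strictly concave. So the cuts of a piecewise affine function are knots or window endpoints, unless the criterion vanishes on the window. This property is familiar from binary segmentation \citep{venkatraman1992}.

\item[(F3)] For piecewise affine \(f,g\) and a fixed \(I\), every \((f+\varepsilon g)\)-cut is an \(f\)-cut when \(\varepsilon\) is small. This is trivial if \(\Delta_f\) vanishes on the window. Otherwise (F2) confines the cuts to a finite set that does not depend on \(\varepsilon\), and continuity applies.

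\item[(F4)] Let \(g\) be a nonrandom Lipschitz function on a compact interval. Almost surely \(\BM+g\) has a unique minimizer \(t^*\), which is interior, and \(\{\BM(t)-\BM(t^*)\}/|t-t^*|\to\infty\) as \(t\to t^*\). In particular, \(t^*\) is a strict local minimizer of \(\BM\). For \(g=0\), the paths on the two sides of the minimum are rescaled Brownian meanders \citep{denisov1984}. The meander law is absolutely continuous with respect to that of a three-dimensional Bessel process \(\mathsf R\) on \([0,1]\) \citep{imhof1984}, and \(\mathsf R_t/t\to\infty\) as \(t\downarrow0\) by time inversion and transience. The Cameron--Martin theorem gives the general case.
\end{enumerate}

\step{Step 1. Uniqueness below local extrema.}
I show that, almost surely, every interval \(I\) whose endpoints are strict local extrema of \(\BM\) has exactly one cut, and that this cut is again a strict local extremum. Such an interval is then the root of exactly one \(\BM\)-tree.

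Each endpoint is the location of the minimum or maximum of \(\BM\) on a rational interval disjoint from the window of \(I\). Fix one of the countably many choices of two rational intervals and extremum types, and condition on \(\BM\) on those intervals. This fixes \(I\), \(\ell_I\), and \(w_I\). On the window, the conditional law of \(\BM\) is absolutely continuous with respect to that of \(N+\widetilde\BM\). Here \(N\) is standard normal and \(\widetilde\BM\) is an independent Brownian motion. It suffices to argue under the latter law.

Let \(M_\pm\) be the maximum of \(\pm(N+\widetilde\BM-\ell_I)/w_I\) on the window. Given \(\widetilde\BM\), \(M_+\) increases and \(M_-\) decreases in \(N\), each at rate at least \(1/\max w_I\). So each has a conditional density, and they differ almost surely. By (F4) and Fubini's theorem, for almost every real \(M\) each function \(Mw_I\mp(\widetilde\BM-\ell_I)\) has a unique minimizer, which is a strict local extremum of \(\widetilde\BM\). This then holds almost surely at \(M=M_\pm\). The cuts are the minimizers for the sign with the larger \(M_\pm\), which proves the claim.

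\step{Step 2. A function that merges trees.}
Let \(\mathcal F,\mathcal F'\) be finite families of intervals, with each member of \(\mathcal F'\) inside a member of \(\mathcal F\). Say that a piecewise affine \(f\) \emph{carries} \(\mathcal F\) to \(\mathcal F'\) if two conditions hold. First, \(f\) is affine on each member of \(\mathcal F'\). Second, there is a finite set of intervals within which every \(f\)-tree rooted in \(\mathcal F\) has a branch from its root to \(\mathcal F'\).

If also \(g\) carries \(\mathcal F'\) to \(\mathcal F''\), then for small \(\varepsilon>0\) the function \(f+\varepsilon g\) carries \(\mathcal F\) to \(\mathcal F''\) by way of \(\mathcal F'\). Indeed, (F3) applies to the finitely many intervals on the way to \(\mathcal F'\), and inside members of \(\mathcal F'\) the cuts are those of \(g\). I compose four such functions.

Let \(f_0\) interpolate \(t^2\) linearly between the integers. The criterion of \(t^2\) is \(w_I(t)\), and \(|f_0(t)-t^2|\le1/4\), so \(|\Delta_{f_0}(I,t)-w_I(t)|\le K/|I|\) on the window. Hence there is an integer \(L\ge2\) such that, when \(|I|\ge L\), every \(f_0\)-cut is more than one unit from the window endpoints. By (F2), it is an integer.

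Let \(\mathcal F_0\) consist of the intervals that have integer endpoints, contain \([0,1]\), and are shorter than \(L\). Choose \(x\in(0,1)\) outside the countable field \(\mathbb Q(\beta)\), and follow a branch from \(\mathcal F_0\) toward \(x\). Until the node lies in \([0,1]\), \(f_0\) is convex and not affine on it, so its criterion is positive. By (F2), it has finitely many cuts, all in \(\mathbb Q(\beta)\). The branch enters \([0,1]\) in a bounded number of steps. Thus \(f_0\) carries \(\mathcal F_0\) to a finite family \(\mathcal F_1\) of subintervals of \([0,1]\), all with \(x\) in their interior.

Next let \(f_1(t)=|t-y|\). If \(y\) is interior to \(I=[b_0,b_1]\), the criterion is proportional to \(\{(t-b_0)/(b_1-t)\}^{1/2}\) to the left of \(y\) and to its reciprocal on the right. The unique cut is the window point nearest \(y\). Either the cut is \(y\), or \(y\) passes to an end piece of length \(\beta|I|\). The points \(y\in I\) that are not cut within \(m\) steps therefore have measure at most \((2\beta)^m|I|\). Choose \(y\) interior to all members of \(\mathcal F_1\) and outside the resulting null sets. Then \(f_1\) carries \(\mathcal F_1\) to a finite family \(\mathcal F_2\) of intervals \([y,y+b]\).

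If \(b_*>0\) is small enough, each of these lengths \(b\) can be joined to \(b_*\) by a finite geometric sequence with ratio in \((\beta,1-\beta)\). Let \(\mathcal G\) contain zero and all terms of these sequences, and let \(f_2\) interpolate \((t-y)^2\) linearly on \(y+\mathcal G\). Consider \(I=[y,y+b]\) with \(b\in\mathcal G\) and \(b>b_*\). At points of \(y+\mathcal G\) the criterion equals \(w_I\). By (F2), its maximizers over all of \(I\) are the points of \(y+\mathcal G\) nearest the midpoint. They lie in the window, because the next term of a sequence containing \(b\) gives a point in the window. The leftmost branch therefore keeps its endpoints in \(y+\mathcal G\) until it reaches \(E_0=[y,y+b_*]\). So \(f_2\) carries \(\mathcal F_2\) to \(\{E_0\}\).

Finally, take \(\zeta_0\) interior to the window of \(E_0\) and different from its midpoint. Put \(E_1=[\zeta_0,y+b_*]\), let \(\zeta_1\) be the midpoint of \(E_1\), and put \(E_2=[\zeta_0,\zeta_1]\). Let \(f_3(t)=|t-\zeta_0|+\varepsilon|t-\zeta_1|\) with small \(\varepsilon>0\). By (F3) and the calculation for \(f_1\), \(\zeta_k\) is the unique cut of \(E_k\) for \(k=0,1\). The criterion has a positive left derivative and a negative right derivative there.

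Composing \(f_1,f_2,f_3\) gives a function \(\chi\) that carries \(\mathcal F_1\) to \(\{E_2\}\) by way of \(E_0\). Subtract an affine function so that \(\chi(0)=\chi(1)=0\), and extend \(\chi\) from \([0,1]\) with period one. Fix \(R>20L/\beta\) and set \(\phi=f_0+\varepsilon\chi\). For small \(\varepsilon\), \(\phi\) carries \(\mathcal F_0\) to \(\{E_2\}\) by way of \(E_0\). On \(E_0\) it is a positive multiple of \(f_3\) plus an affine function.

For small \(\varepsilon\), every \(\phi\)-cut of every \(I\subset[-R,R]\) with \(|I|\ge L\) is also an integer. Otherwise (F1) would give noninteger cuts converging, as \(\varepsilon\to0\), to an integer interior to the limiting window. By (F2), those cuts eventually lie in a fixed finite set of knots, which is impossible. Fix such an \(\varepsilon\). For each integer \(i\), put \(P_i=[i-L,i+L+1]\). Then
\begin{equation}\label{eq:merge}
\begin{gathered}
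\text{every \(\phi\)-tree whose root satisfies \(P_i\subset I_0\subset[-R,R]\)}\\
\text{contains \(i+E_0\), \(i+E_1\), and \(i+E_2\) as consecutive nodes.}
\end{gathered}
\end{equation}
To see this, follow the branch containing \([i,i+1]\) to its first node shorter than \(L\). That node is interior to \(P_i\), so both its endpoints are earlier cuts and hence integers. It thus belongs to \(i+\mathcal F_0\). The claim follows because \(\phi(t+i)-\phi(t)\) is affine.

\step{Step 3. Exact merging with positive probability.}
Let \(\BM\) be two-sided and put \(\phi_\theta=\phi+\BM/\theta\) on \([-R,R]\). Consider the six points \(\zeta=i+\zeta_k\), with \(i\in\{-3L,0,3L\}\) and \(k\in\{0,1\}\). For \(E=i+E_k\), let \(\gamma\) be the slope at \(\zeta\) of the arc \(\ell_E-\Delta_\phi(E,\zeta)w_E\), which touches \(\phi\) from below at \(\zeta\). The signs of the one-sided derivatives in Step 2 give \(\phi'(\zeta-)<\gamma<\phi'(\zeta+)\).

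Fix a closed interval around \(\zeta\) containing no other knot. For \(\zeta+u/\theta^2\) in that interval,
\[
\theta^2\{\phi_\theta(\zeta+u/\theta^2)-\phi_\theta(\zeta)\}-\gamma u
=c_-\max\{-u,0\}+c_+\max\{u,0\}+\widetilde\BM(u),
\]
where \(c_\pm>0\) are fixed and \(\widetilde\BM\) is a two-sided Brownian motion. The law of the right side on \(\R\) does not depend on \(\theta\). By (F4) and its linear growth, it has a unique minimizer \(u^*\) and exceeds its minimum by at least a random positive multiple of \(|u-u^*|\). Hence there is \(K_0\) such that, for all large \(\theta\), the following event has probability at least \(1/2\). We have \(\sup_{[-R,R]}|\BM|\le K_0\), and for each of the six points there is \(\zeta^*\) with \(|\zeta^*-\zeta|\le K_0/\theta^2\) and
\begin{equation}\label{eq:cone}
\phi_\theta(t)-\phi_\theta(\zeta^*)-\gamma(t-\zeta^*)\ge|t-\zeta^*|/K_0
\end{equation}
throughout the fixed interval around \(\zeta\).

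On this event, (F1) and \eqref{eq:merge} show that every \(\phi_\theta\)-tree with \(P_i\subset I_0\subset[-R,R]\) has three consecutive nodes within \(o(1)\) of \(i+E_0,i+E_1,i+E_2\). The \(o(1)\) is uniform over paths and trees as \(\theta\to\infty\), since otherwise a limiting \(\phi\)-tree would violate \eqref{eq:merge}. Let \(I\) be one of the first two nodes, and let \(t\) be its cut. The arc \(\alpha=\ell_I-\Delta_{\phi_\theta}(I,t)w_I\) lies below \(\phi_\theta\) on the window and touches it at \(t\). The window contains \(\zeta^*\), and \(\alpha'=\gamma+o(1)\) between \(t\) and \(\zeta^*\). So \eqref{eq:cone} yields
\[
|t-\zeta^*|/K_0\le\alpha(t)-\alpha(\zeta^*)-\gamma(t-\zeta^*)\le o(1)\,|t-\zeta^*|.
\]
Fix \(\theta\) large enough that this forces \(t=\zeta^*\). For each \(i\), all these trees then have exactly the same third node.

By the Cameron--Martin theorem, the increments of \(\theta\phi_\theta\) on \([-R,R]\) have a law equivalent to Wiener measure. Each \(\zeta^*\) minimizes this path minus a fixed linear function on a fixed interval. By (F4), it is almost surely a strict local minimizer of the path. Step 1 shows that the trees coincide below their common node. Call a node \emph{shared} by two trees if it belongs to both and they coincide below it.

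Now extend the path continuously in any way, and take any tree whose root contains \([-R,R]\). Its maximal nodes of length at most \(R/2\) tile the root and are longer than \(\beta R/2>10L\). At most one of their endpoints lies in \([-5L,5L]\). So at least two of the disjoint intervals \(P_{-3L},P_0,P_{3L}\) are each contained in such a node, and that node lies in \([-R,R]\). Any two trees have this property for a common \(i\) and therefore have a shared node.

Rescaling gives \(c>0\) and a Borel set \(\mathcal E\) of positive Wiener measure with the following property. Call an interval \(\Lambda\) \emph{good} if the increments of \(\BM\) on \(\Lambda\), rescaled to a standard Brownian motion on \([0,1]\), lie in \(\mathcal E\). Any two \(\BM\)-trees whose roots contain a good \(\Lambda\) have a shared node in \(\Lambda\) of length at least \(c|\Lambda|\). Since \(\zeta_0\) is off center, each tree also has a node in \(\Lambda\) of length at least \(c|\Lambda|\) whose split fraction differs from \(1/2\) by at least \(c\).

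\step{Step 4. Uniform merging.}
Let \(u\) be uniform on \([0,1]\) and independent of \(\BM\). With \(i=\lfloor2u\rfloor\), define
\[
\vartheta(\BM,u)=\Bigl(\sqrt2\bigl\{\BM\bigl(\tfrac{i+\cdot}2\bigr)-\BM\bigl(\tfrac i2\bigr)\bigr\},\ 2u-i\Bigr).
\]
This map preserves the joint law. Given \(u\), the original path and its \(l\)th iterate are jointly Gaussian with cross-covariances at most \(2^{-l/2}\). The doubling map is mixing, so \(\vartheta\) is mixing as well. By Birkhoff's theorem, almost surely almost every point lies in infinitely many good dyadic intervals.

Take two \(\BM\)-trees with roots in \([0,1]\). Let \(\mathcal U_l\) be the set of points in both roots whose dyadic interval of length \(2^{-l}\) lies in no shared node. Let \(\mu_l\) be the supremum of \(|\mathcal U_l|\) over all pairs of trees. Both \(\mathcal U_l\) and \(\mu_l\) decrease in \(l\).

Choose finitely many disjoint good dyadic intervals, of lengths between some \(2^{-l'}\) and \(2^{-l}\), that cover all but \(2^{-l}\) of \([0,1]\). This choice does not depend on the trees. Apart from two end pieces, \(\mathcal U_l\) is a union of dyadic intervals of length \(2^{-l}\). The chosen intervals inside that union have total length at least \(|\mathcal U_l|-3\cdot2^{-l}\). Fix an integer \(g\) with \(2^{-g}\le c/2\). By Step 3, each of these intervals has a dyadic subinterval of relative length \(2^{-g}\) inside a shared node. Therefore
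\[
\mu_{l'+g}\le(1-2^{-g})\mu_l+3\cdot2^{-l}.
\]
It follows that \(\mu_l\to0\) almost surely, and so \(\E\mu_l\to0\).

\step{Step 5. The constant.}
Let the reference tree have root \([0,1]\) and use leftmost cuts. Let \(N_l\) count its nodes that contain \(u\) and are longer than \(2^{-l}\). By balance, \(l/K\le N_l\le Kl\). Let \(\Lambda\) be the dyadic interval of length \(2^{-l}\) containing \(u\). Both \(N_{l+T}-N_l\) and \(N_T\circ\vartheta^l\) count nodes containing \(u\) with lengths in \((2^{-l-T},2^{-l}]\). The first uses the reference tree and the second a tree rooted at \(\Lambda\).

Fix \(\delta\in(0,1)\), and consider the maximal reference nodes of length at most \(\delta|\Lambda|\). At most \(1/(\beta\delta)\) of them lie in \(\Lambda\), and these cover all but a share \(2\delta\) of it. Apply Step 4 inside \(\Lambda\) to each of their subtrees, paired with the tree rooted at \(\Lambda\). Except with probability \(2\delta+\E\mu_j/(\beta\delta)\), the point \(u\) lies in a shared node of length at least \(2^{-j}|\Lambda|\). The two counts then differ by at most \(Kj\). Thus, for every \(j\ge1\),
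\[
e_T:=\sup_l\frac{\E|N_{l+T}-N_l-N_T\circ\vartheta^l|}{T}
\le K\Bigl(\frac jT+\delta+\frac{\E\mu_j}{\delta}\Bigr).
\]
Letting \(T\to\infty\), then \(j\to\infty\), and then \(\delta\to0\) shows that \(e_T\to0\).

Summing over blocks of length \(T\) and applying the \(L^1\) ergodic theorem to \(\vartheta^T\) gives
\[
\limsup_{l\to\infty}\E\left|\frac{N_l}l-\frac{\E N_T}T\right|\le e_T.
\]
Hence \(\E N_T/T\) is a Cauchy sequence, and \(N_l/l\) converges in \(L^1\) to its limit. Denote this positive limit by \(d_\beta\log2\). Since \(|I_m(u)|>2^{-l}\) exactly when \(N_l>m\), the bounded variable \(m^{-1}\log(1/|I_m(u)|)\) converges to \(1/d_\beta\) in \(L^1\) for the reference tree.

In any other tree, all points of the root outside a set of measure \(\mu_j\) lie in a node of length at least \(2^{-j}\) shared with the reference tree. At those points the two log lengths at depth \(m\) differ by at most \(Kj\). So \(\limsup_m\E\Phi_m(\BM)\le K\E\mu_j\) for every \(j\), which proves the convergence.

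For the bounds, let \(\operatorname{frac}(I)\) be the split fraction of a reference node. With sums over nodes of depth less than \(m\),
\[
\int_0^1\log\frac1{|I_m(u)|}\,du=\sum_I|I|\Ent(\operatorname{frac}(I)),\qquad \sum_I|I|=m.
\]
Thus \(\Ent(\beta)\le1/d_\beta\le\log2\). For large \(m\), every good dyadic interval of length \(2^{-l}\) with \(l\le m/K\) contains an off-center node from Step 3 of depth less than \(m\). A given node arises from at most \(1+\log_2(1/c)\) values of \(l\). At each \(l\), the expected total length of good intervals is \(\Prb(\BM\in\mathcal E)>0\). Off-center nodes therefore have expected total length at least a positive multiple of \(m\), which gives \(1/d_\beta<\log2\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
If a sequence \(y_t\) has increments in \([0,K]\) and \(\gamma\in[0,K]\), telescoping gives, for \(t_0\le t_1\) and \(m\ge1\),
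\begin{equation}\label{eq:sliding}
|y_{t_1}-y_{t_0}-\gamma(t_1-t_0)|
\le\sum_{t=t_0}^{t_1-m}\left|\frac{y_{t+m}-y_t}m-\gamma\right|+3Km.
\end{equation}
Fix \(v\in(0,1)\), and let \(\mathcal A\) be the compact set of rectangles in \([0,1]^{p-1}\) with volume at least \(v\).

\step{Step 1. Uniformity over the other covariates.}
Let \(G\) be a continuous centered Gaussian field on \([0,1]\times\mathcal A\) with covariance \(\min\{u,u'\}\Sigma(A,A')\), where \(\Sigma(A,A)>0\). I claim that
\begin{equation}\label{eq:field}
\sup_{A\in\mathcal A}\Phi_M(G(\cdot,A))\longrightarrow_p0\qquad\text{as }M\to\infty.
\end{equation}
For \(l\ge1\) and \(0\le i\le2^l-2\), let \(f_{l,i}\) be the restriction of \(f\) to \([i2^{-l},(i+2)2^{-l}]\), rescaled to \([0,1]\). A node with length in \((2^{-l-1},2^{-l}]\) lies in one of these intervals and fills more than a quarter of it. Each interval contains at most \(K\) such nodes of a given tree. Integrating \eqref{eq:sliding} over the root gives
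\begin{equation}\label{eq:two-scale}
\Phi_M(f)\le\frac KM\sum_{l\le KM}2^{-l}\sum_i\Phi_m(f_{l,i})+\frac{Km}M,
\end{equation}
with \(K\) depending only on \(\beta\).

Given \(\varepsilon>0\), choose \(m\) with \(\E\Phi_m(\BM)<\varepsilon\). Each \(G(\cdot,A)\) is a multiple of a Brownian motion. The functional \(\Phi_m\) is bounded, and it is upper semicontinuous by (F1). Thus every rectangle has a neighborhood \(\mathcal N\) in \(\mathcal A\) with \(\E\sup_{A\in\mathcal N}\Phi_m(G(\cdot,A))<\varepsilon\). For fixed \(l\), the variables \(\sup_{A\in\mathcal N}\Phi_m(G(\cdot,A)_{l,i})\) have this same mean by scaling. They are independent when their indices differ by at least two, so their average has variance \(O(2^{-l})\). By \eqref{eq:two-scale}, \(\sup_{A\in\mathcal N}\Phi_M(G(\cdot,A))\le K\varepsilon+o_p(1)\). A finite cover of \(\mathcal A\) proves \eqref{eq:field}.

\step{Step 2. Sample trees at one scale.}
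Fix \(m\) and \(\varepsilon>0\). Below each node \(C=I\times A\) with \(n_C\ge k_n\beta^{-m}\), grow an auxiliary tree of depth \(m\) using best admissible splits on covariate 1 only. Let it agree with the actual tree on each branch for as long as the latter splits on covariate 1. If \(I^{(m)}(z)\) is its depth-\(m\) interval containing \(z\), put
\[
\rho_C(z)=\frac1m\log\frac{|I|}{|I^{(m)}(z)|},\qquad
e_C(\gamma)=\frac1{|I|}\int_I|\rho_C(z)-\gamma|\,dz.
\]
For smaller nodes set \(\rho_C=0\). Let \(\mathcal B_n(z,r,\gamma)\) be the event that some node with \(z\in I\), \(r/2<|I|\le r\), and \(A\in\mathcal A\) has \(e_C(\gamma)>\varepsilon\).

For almost every \(z\), I show that there are numbers \(\pi_m(z)\in[0,1]\), tending to zero as \(m\to\infty\), with the following property. For every sequence \(r_n\to0\) with \(s_nr_n/k_n\to\infty\),
\begin{equation}\label{eq:local}
\begin{aligned}
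\limsup_n\Prb\{\mathcal B_n(z,r_n,1/d_\beta)\}&\le\pi_m(z)
&&\text{if \(z\) is flat or \(s_nr_n^3\to0\)},\\
\lim_n\Prb\{\mathcal B_n(z,r_n,\log2)\}&=0
&&\text{if \(z\) is sloped and \(s_nr_n^3\to\infty\)}.
\end{aligned}
\end{equation}

Let \(\nu_n\) be \(2r_n\) times the splitting-sample size. Put \(g(x_2,\ldots,x_p)=\sum_{j\ge2}a_j\psi_j(x_j)\), and let \(\bar g_A\) be its mean on \(A\). For \((u,A)\in[0,1]\times\mathcal A\), let \(\one_i(u,A)\) indicate that \(Z_i\in[z-r_n,z-r_n+2r_nu]\) and \(V_i\in A\). With sums over the splitting sample, define
\[
F_n(u,A)=\frac1{\nu_n}\sum_i\one_i(u,A),\qquad
S_n(u,A)=\sum_i\{\widehat\Gamma_i-a_1\psi_1(z)-\bar g_A\}\one_i(u,A).
\]
By \eqref{eq:concentration}, \(F_n(u,A)\to_pu|A|\) uniformly. By \eqref{eq:scores}, the term in braces is
\[
a_1\{\psi_1(Z_i)-\psi_1(z)\}
+\{4(W_i-\tfrac12)U_i+g(V_i)-\bar g_A\}
+\{\widehat\Gamma_i-\Gamma_i\}.
\]
Consider the three corresponding parts of \(S_n\).

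The first part is eventually zero if \(z\) is flat. If \(z\) is sloped, differentiability and the convergence of \(F_n\) show that it equals \(\nu_nr_n\{a_1\psi_1'(z)|A|(u^2-u)+o_p(1)\}\) uniformly.

The second part is centered. After division by \(\sqrt{2r_n}\), its summands have an envelope with bounded second moment, which satisfies the Lindeberg condition because \(\nu_n\to\infty\). The classes have uniformly polynomial covering numbers, since they are built from indicators of rectangles and bounded coefficients. They are also equicontinuous in \(L^2\) as functions of \((u,A)\). For almost every \(z\), their covariances converge to \(\min\{u,u'\}\Sigma_z(A,A')\), where
\[
\Sigma_z(A,A')=\int_{A\cap A'}\bigl[\sigma^2(z,x')+\{g(x')-\bar g_A\}\{g(x')-\bar g_{A'}\}\bigr]dx'
\]
is evaluated at the limiting coefficients. This follows from Lebesgue's theorem for rational rectangles and from boundedness for the rest. Moreover \(\Sigma_z(A,A)>0\) for all \(A\in\mathcal A\) and almost every \(z\). These are the hypotheses of the central limit theorem for changing classes \citep[Theorem 19.28]{vandervaart1998}. The second part divided by \(\sqrt{\nu_n}\) thus converges weakly, in the supremum norm, to a field \(G_z\) of the kind in Step 1.

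For the third part, take one fold and condition on its membership, its covariates, and its fitted function. The terms \(\widehat\Gamma_i-\Gamma_i\) in that fold are then independent symmetric signs times fixed weights of size at most \(2\epsilon_n\). Dudley's entropy bound for rectangles bounds the conditional mean of the supremum by \(K\) times the Euclidean norm of the weights with \(|Z_i-z|\le r_n\). This norm is \(O_p(\epsilon_n\sqrt{\nu_n})\). The number of folds is bounded, so the third part is \(o_p(\sqrt{\nu_n})\) uniformly.

In the first case of \eqref{eq:local}, \(S_n/\sqrt{\nu_n}\) therefore converges weakly to \(G_z\). In the second, \(S_n/(\nu_nr_n)\) converges to a nonzero multiple of \(|A|(u^2-u)\), whose cuts are all midpoints.

It remains to pass from these processes to the trees. Consider a cell with rescaled first side \([u_0,u_1]\), and a split at \(u\) with left sample share \(\widehat p\). The square root of its gain is proportional to
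\[
\frac{\bigl|S_n(u,A)-S_n(u_0,A)-\widehat p\,\{S_n(u_1,A)-S_n(u_0,A)\}\bigr|}{\sqrt{\widehat p(1-\widehat p)}}.
\]
Suppose that, along a sequence of realizations, the normalized \(S_n\) converges uniformly to a continuous \(f\), and \(F_n\) converges uniformly to \(u|A|\). Then \(\widehat p-(u-u_0)/(u_1-u_0)\to0\) uniformly over cells with \(u_1-u_0\) bounded below. Since \(k_n/\nu_n\to0\), the admissible thresholds converge to the window. By induction on depth, any sequence of the rescaled auxiliary trees has a subsequence converging to the first \(m\) levels of an \(f(\cdot,A)\)-tree. Here \(A\in\mathcal A\), and the root has length at least \(1/4\).

Consequently, if \(\sup_A\Phi_m(f(\cdot,A))<\varepsilon\), the event \(\mathcal B_n(z,r_n,1/d_\beta)\) fails whenever \((S_n/\sqrt{\nu_n},F_n,k_n/\nu_n)\) lies in a suitable neighborhood of \((f,u|A|,0)\). The portmanteau theorem gives the first line of \eqref{eq:local} with
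\[
\pi_m(z)=\Prb\Bigl\{\sup_{A\in\mathcal A}\Phi_m(G_z(\cdot,A))\ge\varepsilon\Bigr\},
\]
which tends to zero by \eqref{eq:field}. The same argument with midpoint cuts gives the second line.

\step{Step 3. Summing over scales.}
Write \(C_t=I_t\times A_t\) for the path to \(X\), and put \(y_t=\log(1/|I_t|)\). Fix \(N_0\ge1\) and take \(v=(\beta/2)^{N_0}\). Let \(\Omega_n'\) be the event that the conclusions of Lemma~\ref{lem:basic} hold and the path has at most \(N_0\) splits on other covariates. On \(\Omega_n'\), every \(A_t\) lies in \(\mathcal A\), \(y_{J_n}=H_n+O(1)\), and each dyadic range of lengths \(|I_t|\) occurs at most \(K\) times. Constants may now depend on \(N_0\), but not on \(m\) or \(\varepsilon\).

Put \(\gamma_t=\log2\) if \(y_t<H_n^{\rm sig}(Z)\), and \(\gamma_t=1/d_\beta\) otherwise. Only \(O(\sqrt{H_n})\) nodes have \(y_t\) within \(\sqrt{H_n}\) of \(0\), \(H_n^{\rm sig}(Z)\), or \(H_n\). For fixed \(Z=z\), the bounds \eqref{eq:local} hold uniformly over the remaining dyadic scales, because they hold along every sequence of such scales. The actual and auxiliary trees are independent of \(X\), so Fatou's lemma gives
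\[
\limsup_n\frac1{H_n}\E\Bigl[\one_{\Omega_n'}\sum_t\one\{e_{C_t}(\gamma_t)>\varepsilon\}\Bigr]\le K\int_0^1\pi_m(z)\,dz.
\]
Given these trees and the event \(X\in C=I\times A\), the coordinate \(Z\) is uniform on \(I\). Hence, for each of the two values of \(\gamma\),
\[
\E\Bigl[\one_{\Omega_n}\sum_t|\rho_{C_t}(Z)-\gamma|\,\one\{e_{C_t}(\gamma)\le\varepsilon\}\Bigr]\le K\varepsilon H_n.
\]
On \(\Omega_n'\), \(\rho_{C_t}(Z)\) is bounded by \(K\) and equals \((y_{t+m}-y_t)/m\) for all but \(Km\) values of \(t\).

Let \(t_*\) be the first depth with \(y_t\ge H_n^{\rm sig}(Z)\), or \(J_n\) if there is none. Then \(y_{t_*}=H_n^{\rm sig}(Z)+O(1)\) on \(\Omega_n'\). Applying \eqref{eq:sliding} on \([0,t_*]\) and on \([t_*,J_n]\) gives
\[
\bigl|H_n^{\rm sig}(Z)-t_*\log2\bigr|
+\Bigl|H_n-H_n^{\rm sig}(Z)-\frac{J_n-t_*}{d_\beta}\Bigr|
\le\sum_t|\rho_{C_t}(Z)-\gamma_t|+Km.
\]
Together with the two preceding bounds, this yields
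\[
\limsup_n\E\left[\one_{\Omega_n'}\frac{|J_n-D_n(Z)|}{H_n}\right]\le K\varepsilon+K\int_0^1\pi_m(z)\,dz.
\]
Let \(m\to\infty\) and then \(\varepsilon\to0\). Finally, \(\liminf_n\Prb(\Omega_n')\to1\) as \(N_0\to\infty\), which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:insample}]
For \(\theta\ge0\), let \(\widehat m_n\) equal \(m_a\) away from the sample points, and put
\[
\widehat m_n(X_i)=m_a(X_i)-\theta(W_i-\tfrac12)Z_i.
\]
Then \(\|\widehat m_n-m_a\|_\infty\le\theta/2\) and \(\widehat\Gamma_i=\Gamma_i+\theta Z_i\). These are the oracle scores of the model in which \(\psi_1(z)\) is replaced by \(\psi_1(z)+\theta z/a_1\).

For fixed \(\theta>0\), that model satisfies Assumption~\ref{ass:components}. At the root, the square root of \(q_1\) is the sum of a step term and a linear term, each uniquely maximized at \(1/2\). On both children the component is linear. Every \(z\ne1/2\) is sloped, so \(D_{1,n}\) is almost everywhere equal to a number \(D_n'\) that does not depend on \(\theta\). Since \(\min\{H_n,\frac13\log s_n\}\ge H_n/3\),
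\[
\frac{D_n'}{H_n}\le d_\beta-\frac13\Bigl(d_\beta-\frac1{\log2}\Bigr)<d_\beta.
\]
Proposition~\ref{prop:depth} and Theorem~\ref{thm:main} apply for each fixed \(\theta>0\). A diagonal argument gives \(\theta_n\downarrow0\) along which
\[
\frac{J^{\rm fail}_{1,n}(X)-D_n'}{H_n}\longrightarrow_p0,\qquad
\bigl\|\widehat T_{1,n}-a_1\psi_1-(1-e^{-\omega_nD_n'})a_2\psi_2\bigr\|_{L^1(P_X)}\longrightarrow_p0.
\]
Use \(\theta=\theta_n\) for even \(n\) and \(\theta=0\) for odd \(n\). Corollary~\ref{cor:binary} applies along the odd indices, so both quantities stay separated along the two subsequences.
\end{proof}

\end{document}
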